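# Controllable risk problems under unknown dependence: approximation schemes for the worst-case risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a min-sum controllable risk problem, a budget is divided between the elements of a path or a spanning tree, and the risks of exceeding the individual shares are added. This sum is only an upper bound on the probability that the budget is exceeded. We minimize the probability itself, taken in the worst case over all dependences between the random resource consumptions. Each consumption takes finitely many nonnegative integer values, and its distribution is either known or confined to a given polytope. A polynomial time approximation scheme is developed for paths in graphs and for bases of matroids, including spanning trees. Its error is relative, however small the optimal risk is, and the budget is not relaxed. No efficient scheme exists unless FPT = W[1]. We also prove that, for any family of structures, a min-sum problem with averaged risk functions gives the worst-case risk within a factor of 2. In particular, the dual bound of Embrechts and Puccetti never exceeds twice the sharp bound, and this factor is best possible.

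**KEYWORDS**

approximation scheme, chance constraint, controllable data, dependence uncertainty, matroid, risk, shortest path, spanning tree

## 1 | INTRODUCTION

A planner who selects a route or a network under a limited budget needs to know how likely the budget is to be exceeded. Data are often available for the individual links, but not for the dependence between them. We study how to select the safest structure from such data.

Let $E=\{1,\dots,m\}$ be a set of elements, and let $\mathcal S(E)$ be a nonempty family of its subsets, called *structures*. For a vector $z$, we write $z(S)=\sum_{e\in S}z_e$. Given an integer budget $B\ge0$ and nonincreasing *risk functions* $f_e$, the min-sum model is the following.

**Problem Min-Risk.**

$$\min_{(S,x)}\sum_{e\in S}f_e(x_e),\quad\text{subject to}\quad x(S)\le B,\quad S\in\mathcal S(E),\quad x_e\in\{c_e,\dots,d_e\},\ e\in S.$$

Chen et al. [9, 10] introduced it for $f_e(x)=(d_e-x)/(d_e-c_e)$. Gurevsky et al. [16] solved it in polynomial time for spanning trees and for paths in acyclic graphs, when the functions are concave and have a common value range. They suggested studying other structures, such as matroid bases, and other risk functions.

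The common value range $[0,1]$ has a probabilistic meaning. In this case $f_e(x)=\Pr[\xi_e>x]$ for a random resource consumption $\xi_e$, and the objective of Min-Risk is the union bound on $\Pr[\xi(S)>B]$. This bound is valid under any dependence, but it can be very weak even for linear functions. Let $S$ have $n\ge2$ elements, let each $\xi_e$ be uniform on $\{1,\dots,n+1\}$, and let $B=n^2-1$. The min-sum risk of $S$ is 1. However, $\xi(S)>B$ implies $\sum_e(\xi_e-n+2)^+\ge2n$, where $a^+=\max\{a,0\}$. By Markov's inequality, this event has probability at most $3/(n+1)$ under every dependence.

We therefore minimize the exact worst-case probability, and we impose no condition on the shape of the risk functions.

**Assumption 1.** Each $\xi_e$ takes values in a listed finite set $Z_e$ of nonnegative integers. Its distribution belongs to a nonempty polytope $\mathcal P_e$ of distributions on $Z_e$, given by rational linear inequalities. All numbers are encoded in binary, and $L$ is the input length.

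The main case is a known distribution, for which $\mathcal P_e$ is a single point. Polytopes also cover bounds on moments and confidence bands for $f_e$. Let $d_e=\max Z_e$. After deleting impossible values, we may assume that $d_e$ has positive probability under some distribution in $\mathcal P_e$. Define the *worst-case risk*

$$R(S,B)=\max\Pr[\xi(S)>B],$$

where the maximum is over all joint distributions whose marginals belong to the polytopes $\mathcal P_e$.

**Problem Worst-Risk.**

$$\min_S R(S,B),\quad\text{subject to}\quad S\in\mathcal S(E).$$

Our main result is that, under Assumption 1, a path or a matroid base $S$ with

$$R(S,B)\le(1+\varepsilon)\min_{S^*\in\mathcal S(E)}R(S^*,B)$$

can be found in $(L/\varepsilon)^{O(1/\varepsilon^6)}$ time for any $0<\varepsilon\le1$. The same budget appears on both sides, and the optimum may be exponentially small. Unless FPT = W[1], the exponent of $L$ must depend on $\varepsilon$.

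**Comment 1.** Let $\xi_e=c_e\le B$ with probability $1-p_e$, and $\xi_e=B+1$ otherwise. Then $R(S,B)=\min\{1,p(S)\}$ if $c(S)\le B$, and $R(S,B)=1$ otherwise. Thus, Worst-Risk contains the restricted shortest path problem (Hassin [17]) and the constrained spanning tree problem (Ravi and Goemans [24]).

The evaluation of $R(S,B)$ for one fixed set with known marginals is a classical question of Kolmogorov. Makarov [20] and Rüschendorf [25] answered it for two variables. For more variables, the standard tools are the dual bound (Embrechts and Puccetti [14], Puccetti and Rüschendorf [23]) and the convolution bound (Blanchet et al. [6]). They are sharp in special cases, notably for monotone densities, see [6] and Wang and Wang [27]. Padmanabhan et al. [22] studied the complexity of such extremal probabilities for discrete marginals.

Agrawal et al. [2] optimized worst-case expected costs under given marginals. For independent variables, Li and Yuan [19] optimized threshold probabilities with an additive error and a relaxed budget. De [12] kept the capacity of a knapsack exact for special independent distributions, again with an additive error. We know of no earlier approximation scheme for Worst-Risk, and of no constant factor guarantee for the dual bound with arbitrary marginals.

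Section 2 proves the factor 2 and reduces Worst-Risk to Min-Risk with this loss. Section 3 contains the main reduction, whose loss is $1+\varepsilon$. Section 4 applies it to particular structures and proves the hardness result. Section 5 treats bicriteria, reverse, and chance-constrained problems. Section 6 summarizes the results and lists open questions.

## 2 | REDUCTION TO THE MIN-SUM PROBLEM

For a function $\phi$ on $Z_e$, let $\mathsf E_e[\phi]=\max_{p\in\mathcal P_e}\sum_zp(z)\phi(z)$. This value is computed by linear programming. It is monotone and positively homogeneous in $\phi$.

Fix a nonempty set $S$. A vector $z\in\prod_{e\in S}Z_e$ is *failing* if $z(S)>B$. Nonnegative functions $\phi_e$, $e\in S$, form a *cover* if $\sum_e\phi_e(z_e)\ge1$ for every failing $z$. We begin with two standard facts. The first is the duality behind the bounds in [14, 23].

**Lemma 1.** *The risk $R(S,B)$ is the minimum of $\sum_{e\in S}\mathsf E_e[\phi_e]$ over all covers. If $R(S,B)<1$, then some optimal cover satisfies $\min\phi_e=0$ and $\max\phi_e\le1$ for all $e$.*

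*Proof.* Consider the linear program that chooses $p_e\in\mathcal P_e$ and maximizes the mass of a measure on the failing vectors whose $e$th marginal is at most $p_e$. Any such measure extends to a joint distribution by adding a suitably scaled product of the unused marginals. Hence, the optimum is $R=R(S,B)$. Dualizing the marginal constraints gives the first statement.

For an optimal cover, put $a=\sum_e\min\phi_e\le R<1$. The functions $(\phi_e-\min\phi_e)/(1-a)$ form a cover of value $(R-a)/(1-a)\le R$. Truncation at 1 preserves a cover and does not increase its value. ∎

**Comment 2.** A known risk function may be given on a long interval by an oracle with answers of at most $L$ bits. Round its positive values up to powers of $1/(1+\varepsilon)$. The new function has $O(L/\varepsilon)$ steps, which are found by bisection. A cover remains a cover when $\phi_e(z)$ is replaced by $\min_{z'\ge z}\phi_e(z')$. The expectation of a nondecreasing nonnegative function is a nonnegative combination of 1 and the values of $f_e$. Thus, rounding all risk functions multiplies each $R(S,B)$ by a factor between 1 and $1+\varepsilon$, and our approximation schemes apply to this input format too.

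The second fact is the greedy rule of Dantzig [11], which also underlies the results in [9, 10, 16].

**Lemma 2.** *Let $u_e$, $e\in S$, be functions on $Z_e$ with $\min u_e=0$, and let $w>0$. Call $z\in Z_e$ light if $u_e(z)<w$. For every $\tau>0$, there are a slope $\lambda\ge0$ and light values $z_e$ with the following properties.*

1. *Each $z_e$ maximizes $z-\lambda u_e(z)$ over the light values of $e$.*
2. *We have $\sum_eu_e(z_e)<\tau+w$. If $\lambda>0$, then $\sum_eu_e(z_e)\ge\tau$.*
3. *Either $\lambda=0$, or $\lambda=(z-z')/(u_e(z)-u_e(z'))$ for two light values of one element.*
4. *As $\tau$ grows, $\lambda$ does not increase and no $u_e(z_e)$ decreases.*

*Proof.* For each $e$, take the upper concave envelope of the light points $(u_e(z),z)$, and start at its left endpoint. Traverse the segments of positive slope of all envelopes, one at a time, in nonincreasing order of slope. Each step increases $\sum_eu_e(z_e)$ by less than $w$. After a step of slope $\lambda$, all current points maximize $z-\lambda u_e(z)$. Stop as soon as the sum reaches $\tau$. If it never does, use the final points and $\lambda=0$. ∎

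For $t>0$, define the *averaged risk function*

$$f_e^t(x)=\mathsf E_e\bigl[\min\{1,(\xi_e-x)^+/t\}\bigr].$$

For a known distribution, it equals $t^{-1}\int_x^{x+t}f_e(y)\,dy$. Let

$$\bar R(S,B)=\min\Bigl\{1,\ \inf\Bigl\{\sum_{e\in S}f_e^t(x_e)\ \Big|\ t>0,\ x\in\mathbb R^S,\ x(S)+t\le B+1\Bigr\}\Bigr\}.\tag{1}$$

For known marginals, this is the dual bound [14, 23] for the event $\xi(S)\ge B+1$. The choice of $t=1$ and integer $x$ gives the objective and the constraint of Min-Risk.

**Theorem 1.** *Under Assumption 1, $R(S,B)\le\bar R(S,B)\le2R(S,B)$. If $R(S,B)<1$, then a value of at most $2R(S,B)$ is attained in (1) with $x\ge0$ and $t\ge1$. The factor 2 cannot be reduced, even for known marginals.*

*Proof.* If $(x,t)$ is feasible in (1) and $z$ is failing, then $\sum_e(z_e-x_e)\ge t$. Hence, the functions $h_e(z)=\min\{1,(z-x_e)^+/t\}$ form a cover, and $R\le\bar R$.

Let $R<1$, and take the cover from Lemma 1. Apply Lemma 2 with $u_e=\phi_e$ and $w=\tau=1/2$. Since $\sum_e\phi_e(z_e)<1$, we have $z(S)\le B$. Put

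$$x_e=z_e-\lambda\phi_e(z_e),\qquad t=\lambda/2+1.$$

Comparison with a value at which $\phi_e$ vanishes shows that $x_e\ge0$. By property 2,

$$x(S)+t=z(S)+1-\lambda\Bigl(\sum_e\phi_e(z_e)-\tfrac12\Bigr)\le B+1.$$

For a light value $z$, we have $z-x_e\le\lambda\phi_e(z)$, and so $h_e(z)\le2\phi_e(z)$. For any other value, $h_e(z)\le1\le2\phi_e(z)$. Therefore, $\sum_ef_e^t(x_e)\le2R$.

For tightness, let $S$ have $n$ elements, each equal to $B\ge1$ with probability $1/n$ and to 0 otherwise. A failing vector has at least two nonzero entries, so $R\le1/2$. Take a feasible pair $(x,t)$ and put $a=\sum_eh_e(0)$. If $a\ge1$, then its value is at least $1-1/n$. Otherwise, $\sum_e(-x_e)^+=at$, and hence $\sum_ex_e^++(1-a)t\le B+1$. This gives $h_e(B)\ge(1-a)(B-x_e^+)/(B+1)$, and the value is at least

$$\Bigl(1-\frac1n\Bigr)a+(1-a)\Bigl(\frac B{B+1}-\frac1n\Bigr)\ge\frac B{B+1}-\frac1n.$$

Thus, $\bar R\to1$ as $n,B\to\infty$. ∎

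**Comment 3.** The factor 2 holds for any $n$ known real marginals. Let $M(s)$ be the worst-case probability of $\xi(S)\ge s$, and let $\bar M(s)$ be (1) with $s$ in place of $B+1$. Clip the variables to $[-K,K]$, round them up to multiples of $\delta$, and round $s$ down. After shifting and scaling, Theorem 1 gives

$$\bar M(s)\le2M(s-(n+1)\delta)+2\sum_e\Pr[|\xi_e|>K].$$

The joint distributions with given marginals form a weakly compact set, and the failure events are closed. Hence, $M$ is left-continuous. Letting $\delta\to0$ and $K\to\infty$ yields $\bar M(s)\le2M(s)$.

**Corollary 1.** *Let $\mathcal S(E)$ be any family for which Min-Risk, with nonnegative nonincreasing risk functions given by oracles, has a polynomial time $\beta$-approximation algorithm. Then Worst-Risk has a polynomial time $(2+\varepsilon)\beta$-approximation algorithm for every fixed $\varepsilon>0$.*

*Proof.* We may assume that the optimal risk $R$ is below 1. Take $(x,t)$ from Theorem 1 for an optimal structure, so that $1\le t\le B+1$. For a small $\eta>0$, one of $O(L/\eta)$ numbers $t'=(1-\eta)^i(B+1)$ satisfies $(1-\eta)^2t<t'\le(1-\eta)t$. Round each $x_e$ up to a multiple of $\eta t'/m$. The resulting shares have total at most $B+1-t'$, and their min-sum risk for the functions $f_e^{t'}$ is at most $2R/(1-\eta)^2$. Solve this instance of Min-Risk approximately for each $t'$, and keep the solution of least value. Each value bounds the worst-case risk of its structure from above. ∎

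## 3 | REDUCTION TO A SERIES OF EASIER PROBLEMS

To remove the factor 2, we search for a structure and a nearly optimal cover together. There are too many covers to enumerate. Moreover, whether given functions form a cover depends on the exact values of the consumptions, which therefore cannot be rounded.

We round the values of the cover instead, and call them *penalties*. Small penalties will be described by $k$ supporting lines. A vector of total penalty below the threshold has fewer than $k$ large penalties, and these will be dominated by a bounded number of guessed elements. The use of a few additive statistics resembles the signatures of Li and Yuan [19]. A related separation of large and small items is used for knapsack interdiction by Chen et al. [8].

Fix an integer $k\ge8$, and put

$$w=km,\qquad N=kw=k^2m.$$

The index $j$ ranges over $1,\dots,k$, and the *level* $\ell$ ranges over $k,\dots,k^2$. Let $\Lambda$ consist of 0 and all numbers $(z-z')/i$, where $z>z'$ belong to the same set $Z_e$ and $i\in\{1,\dots,w-1\}$.

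**Labels.** Given slopes $\lambda_1\ge\dots\ge\lambda_k$ from $\Lambda$, a *label* of $e$ consists of numbers

$$x_j\in\{z-i\lambda_j\mid z\in Z_e,\ i=0,\dots,w-1\}\qquad\text{and}\qquad y_\ell\in Z_e.$$

We require that $y_{k^2}=d_e$, that $0\le x_j\le x_k$, and that $x_j=x_k$ if $\lambda_j=0$. The label defines a penalty $\psi(z)$ for each $z\in Z_e$. It is the least integer $u$ for which

$$\bigl(0\le u<w\ \text{ and }\ z\le x_j+\lambda_ju\ \text{ for all }j\bigr)\quad\text{or}\quad\bigl(u=\ell m\ \text{ and }\ z\le y_\ell\ \text{ for some }\ell\bigr).\tag{2}$$

The *price* of the label is $\mathsf E_e[\psi]/N$.

**Frames.** A *frame* consists of the slopes, a set $T\subseteq E$ with $|T|\le2k^4$, one label for each element of $T$, and *caps* $\theta_{j\ell}$. Each cap is $-\infty$ or a difference $y_\ell-x_j$ occurring in some label. A label of an element outside $T$ is *admissible* if $y_\ell-x_j\le\theta_{j\ell}$ for all $j$ and $\ell$. Each element has $(kL)^{O(k^2)}$ labels, so there are $(kL)^{O(k^6)}$ frames.

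A *labelled set* of a frame is a set $S\supseteq T$ with the prescribed labels on $T$ and one admissible label for each other element. Let $X_j(S)$ be the sum of the numbers $x_j$ over these labels, and let $r(S)$ be their total price. Define

$$\gamma(S,B)=\frac1N\min\Bigl\{\sum_{e\in S}\psi_e(z_e)\ \Big|\ z\text{ is failing}\Bigr\},\qquad\hat R(S,B)=\min\Bigl\{1,\frac{r(S)}{\gamma(S,B)}\Bigr\}.$$

Here $\hat R=0$ if there is no failing vector, and $\hat R=1$ if $\gamma=0$. For $0<\gamma<\infty$, the functions $\psi_e/(N\gamma)$ form a cover. Thus, $R(S,B)\le\hat R(S,B)$ in all cases. The value $\hat R$ is computed in time polynomial in $k$ and $L$, because dynamic programming gives the largest $z(S)$ for each total penalty $0,\dots,mN$.

The following theorem is the core of the reduction.

**Theorem 2.** *Let $S\subseteq E$ be nonempty and $R(S,B)<1$. There are a frame and a labelling of $S$ in this frame with the following properties.*

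*(a) We have $r(S)\le R(S,B)$ and $0\le X_k(S)-X_j(S)\le(k+1)w\lambda_j$ for all $j$.*

*(b) Every labelled set $S'$ of this frame with*

$$X_j(S')\le X_j(S)+2w\lambda_j,\qquad j=1,\dots,k,\tag{3}$$

*satisfies $\gamma(S',B)\ge1-7/k$.*

*Proof.* Take the cover from Lemma 1, and put $u_e=\lfloor N\phi_e\rfloor$. Each function loses less than 1 in the rounding. Therefore,

$$\sum_{e\in S}u_e(z_e)\le N-m\quad\text{implies}\quad z(S)\le B.\tag{4}$$

Apply Lemma 2 with $\tau=jw$ to obtain slopes $\lambda_j\in\Lambda$ and light values $z_{ej}$. The sums $s_j=\sum_{e\in S}u_e(z_{ej})$ satisfy

$$s_j<(j+1)w,\qquad\text{and}\qquad s_j\ge jw\ \text{ if }\lambda_j>0.\tag{5}$$

*The labels.* For $e\in S$, set

$$x_{ej}=z_{ej}-\lambda_ju_e(z_{ej}),\qquad y_{e\ell}=\max\{z\in Z_e\mid u_e(z)<(\ell+1)m\}.$$

Since $x_{ej}$ is the maximum of $z-\lambda_ju_e(z)$ over the light values, we have $0\le x_{ej}\le x_{ek}$. Also,

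$$x_{ej}\ge z_{ek}-\lambda_ju_e(z_{ek})\ge x_{ek}-\lambda_ju_e(z_{ek}).$$

Hence, these numbers form a label. Summing over $e$ and using (5) gives the second part of (a).

If $z$ is light, then the first condition in (2) holds with $u=u_e(z)$. Otherwise, the second condition holds with $\ell=\lfloor u_e(z)/m\rfloor$. Thus, $\psi_e\le u_e\le N\phi_e$, which gives $r(S)\le R(S,B)$.

*The frame.* Let $T_0=\{e\in S\mid u_e(z_{ek})>m\}$. By (5), $|T_0|\le k^2+k$. If $|S\setminus T_0|<k$, put $T=S$ and let all caps be $-\infty$.

Otherwise, let $T_{j\ell}$ consist of $k$ elements of $S\setminus T_0$ with the largest differences $y_{e\ell}-x_{ej}$. Let $\theta_{j\ell}$ be the smallest of these $k$ differences. Define $T$ as the union of $T_0$ and all sets $T_{j\ell}$. In both cases, $|T|\le2k^4$ and the labels of $S\setminus T$ are admissible.

*Proof of (b).* We mark the labels and penalties of $S'$ by primes. Take $z'\in\prod_{e\in S'}Z_e$ with

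$$\sum_{e\in S'}\psi'_e(z'_e)\le N-7w.\tag{6}$$

It suffices to prove $z'(S')\le B$. We do so by constructing a nonfailing vector on $S$ whose sum is at least $z'(S')$.

Let $H'=\{e\in S'\mid\psi'_e(z'_e)\ge w\}$. For $e\in H'$, write $\psi'_e(z'_e)=\ell_em$, so that $z'_e\le y'_{e\ell_e}$. Put

$$U=\sum_{e\in S'\setminus H'}\psi'_e(z'_e),\qquad H_0=H'\cap T_0,\qquad\sigma_j=\sum_{e\in S\setminus H_0}u_e(z_{ej}).$$

By (6), $|H'|<k$ and $U+|H'|w\le N-7w$.

Let $j$ be the first index with $\sigma_j\ge U+3w$ or $\lambda_j=0$. It exists, because $\lambda_k>0$ implies $\sigma_k\ge N-|H_0|w\ge U+7w$. If $j=1$, then $\sigma_j<2w$. If $j>1$, then $\sigma_{j-1}<U+3w$ and $\lambda_{j-1}>0$. In this case, property 4 of Lemma 2 and (5) give $\sigma_j-\sigma_{j-1}\le s_j-s_{j-1}<2w$. Hence, in both cases,

$$\sigma_j\le U+5w,\qquad\lambda_j(U+3w-\sigma_j)\le0.\tag{7}$$

Define an injection $\pi:H'\to T$ as follows. First put $\pi(e)=e$ for $e\in H'\cap T$. Then, for each $e\in H'\setminus T$ in turn, choose an unused element $\pi(e)\in T_{j\ell_e}$. This is possible since $|H'|<k=|T_{j\ell_e}|$. If the caps are $-\infty$, there are no elements of the second kind. The prescribed labels on $T$ and the admissibility of the other labels give

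$$y'_{e\ell_e}-x'_{ej}\le y_{\pi(e)\ell_e}-x_{\pi(e)j},\qquad e\in H'.\tag{8}$$

Let $H=\pi(H')$, and note that $H\cap T_0=H_0$. Define $z$ on $S$ by $z_{\pi(e)}=y_{\pi(e)\ell_e}$ for $e\in H'$, and $z_e=z_{ej}$ for $e\in S\setminus H$. By (6) and (7),

$$\sum_{e\in S}u_e(z_e)\le\sum_{e\in H'}(\ell_e+1)m+\sigma_j\le\sum_{e\in H'}\ell_em+w+U+5w\le N-w.$$

Thus, $z(S)\le B$ by (4). Next, (2), (3), and (8) imply

$$\begin{aligned}
z'(S')&\le X_j(S')+\sum_{e\in H'}(y'_{e\ell_e}-x'_{ej})+\lambda_jU\\
&\le X_j(S)+\sum_{e\in H}(z_e-x_{ej})+\lambda_j(U+2w)\\
&=z(S)+\lambda_j\Bigl(U+2w-\sum_{e\in S\setminus H}u_e(z_{ej})\Bigr).
\end{aligned}$$

The set $H\setminus H_0$ has fewer than $k$ elements. They lie outside $T_0$, so each satisfies $u_e(z_{ej})\le u_e(z_{ek})\le m$. The last sum is therefore at least $\sigma_j-w$. By (7), $z'(S')\le z(S)\le B$. ∎

Condition (3) has $k$ constraints, but only one of them needs to be handled exactly. Given a number $\rho>0$, assign to each label the nonnegative *loads*

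$$a_0=\frac{k\cdot\text{price}}{\rho},\qquad a_j=\frac{x_k-x_j}{w\lambda_j},\quad j=1,\dots,k-1,$$

where $a_j=0$ if $\lambda_j=0$. Let $a(S)$ be the total load vector of a labelled set. For a frame $F$ and $b\in\{0,\dots,2k\}^k$, consider the following auxiliary problem.

**Problem $P(F,\rho,b)$.**

$$\min X_k(S),\quad\text{subject to}\quad b\le a(S)\le b+\mathbf 1,\quad S\in\mathcal S(E)\text{ is a labelled set of }F.$$

A *relaxed solution* is a labelled structure $S'$ such that $b-\mathbf 1\le a(S')\le b+2\cdot\mathbf 1$ and $X_k(S')$ does not exceed the optimum. If the problem is infeasible, an algorithm may return any labelled structure or nothing.

Let $p_{\min}=\min_e\max_{p\in\mathcal P_e}p(d_e)$. This positive number has polynomial encoding length. If $d(S)\le B$, then $R(S,B)=0$. Otherwise, $R(S,B)\ge p_{\min}$, since all the maximum values can be made to occur together with this probability.

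**Procedure Enum.**

**Step 1.** Find a structure $S_0$ minimizing $d(S)$. Define $\hat R(S_0,B)=0$ if $d(S_0)\le B$, and $\hat R(S_0,B)=1$ otherwise.

**Step 2.** Find a relaxed solution of $P(F,\rho,b)$ for each frame $F$, each power of two $\rho\in[p_{\min}/2,1]$, and each $b$. Let $Q$ be the list of these solutions and $S_0$.

**Step 3.** Output a member of $Q$ with the least value of $\hat R(\cdot,B)$.

**Theorem 3.** *Let $k=7+\lceil9/\varepsilon\rceil$. Under Assumption 1, Enum solves $(kL)^{O(k^6)}$ auxiliary problems, and its list $Q$ does not depend on $B$. For every budget $B$ and every structure $S$, some $S'\in Q$ satisfies*

$$R(S',B)\le\hat R(S',B)\le(1+\varepsilon)R(S,B).$$

*Proof.* The count and the independence of $B$ follow from the definitions. Write $R=R(S,B)$. If $R\in\{0,1\}$, take $S'=S_0$. Otherwise, take the frame and the labelling from Theorem 2, and choose $\rho$ with $\rho\le R<2\rho$. By part (a), every coordinate of $a(S)$ is at most $2k$. Hence, $S$ is feasible for the problem with $b=\lfloor a(S)\rfloor$.

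The relaxed solution $S'$ of this problem has $X_k(S')\le X_k(S)$, and its loads differ from those of $S$ by at most 2. Since $X_j=X_k-w\lambda_ja_j$ for $j<k$, condition (3) holds. Furthermore, $r(S')\le r(S)+2\rho/k\le(1+2/k)R$. Part (b) gives

$$\hat R(S',B)\le\frac{k+2}{k-7}R\le(1+\varepsilon)R.\qquad∎$$

## 4 | SPECIAL CASES

We now find relaxed solutions for particular structures. Step 1 of Enum is a classical polynomial problem in each case. For later use, we allow $D\le k+1$ load coordinates. Labels with a load above $2k+1$ are discarded, as they occur in no feasible solution.

### 4.1 | Problem Worst-Risk-Path

Here the structures are the simple paths between two specified nodes. First suppose that the graph is directed and acyclic. Round each load down to a multiple of $1/m$, which decreases each total load of a path by less than 1.

Process the nodes in topological order. A state consists of a node, a vector of rounded loads with entries at most $2k+1$, and a number of arcs from $T$. For each state, store the least $X_k$ of a labelled path from the source that reaches it. There are $(kL)^{O(k)}$ states. At the destination, select the best state with $|T|$ arcs from $T$ and rounded loads between $b-\mathbf 1$ and $b+\mathbf 1$. Every feasible path leads to such a state, and the selected path has true loads at most $b+2\cdot\mathbf 1$. It is therefore a relaxed solution.

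For an arbitrary directed or undirected graph with $n$ nodes, form the layered acyclic graph of walks with at most $n-1$ arcs. Treat the copies of an edge as distinct elements with the same data. Join all copies of the destination to a new sink by arcs of zero consumption. Each simple path is represented with its own risk. Conversely, deleting the cycles from a walk does not increase its risk, because consumptions are nonnegative.

**Corollary 2.** *Under Assumption 1, a $(1+\varepsilon)$-approximate solution of Worst-Risk-Path can be found in $(L/\varepsilon)^{O(1/\varepsilon^6)}$ time in any directed or undirected graph.*

### 4.2 | Problem Worst-Risk-Base

Here the structures are the bases of a matroid given by an independence oracle. We use the rounding method of Grandoni et al. [15], and refer to Schrijver [26] for facts on matroid polytopes.

Replace each element by parallel copies, one for each of its allowed labels. Call a copy *large* if one of its loads exceeds $1/(2D)$. A feasible solution has at most $2D^2(2k+1)=O(k^3)$ large copies. Guess them. In the base polytope, fix the guessed copies and the elements of $T$ at 1, and fix the other large copies at 0. Minimize $X_k$ over this face, subject to the load constraints. The ellipsoid method gives an optimal vertex $\chi$ in polynomial time.

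The smallest face of the base polytope containing $\chi$ has dimension at most $D$. This face is itself the base polytope of a matroid, whose dimension is the number of elements minus the number of connected components. Singleton components give integral coordinates. Every other component contributes at least half of its size to the dimension. Thus, $\chi$ has at most $2D$ fractional coordinates.

By the greedy algorithm, find a base of least $X_k$ among those that agree with $\chi$ on its integral coordinates. Since $\chi$ is a convex combination of such bases, $X_k$ does not increase. Each load changes by at most $2D\cdot1/(2D)=1$. The best base over all guesses is a relaxed solution.

**Corollary 3.** *Under Assumption 1, a $(1+\varepsilon)$-approximate solution of Worst-Risk-Base can be found in $(L/\varepsilon)^{O(1/\varepsilon^6)}$ time and oracle calls. This includes spanning trees.*

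### 4.3 | Perfect matchings and arborescences

For these structures our running time is pseudopolynomial. Let $d_{\max}=\max_ed_e$. Replace each edge by its labelled copies, and round the loads as in Section 4.1. Every number $x_k$ lies in $[0,d_{\max}]$ and is a multiple of $1/i$, where $i<w$ is the denominator of $\lambda_k$. Hence, $X_k$, the rounded loads, and the number of edges from $T$ can be encoded as digits of one additive integer weight of size $(kL)^{O(k)}(d_{\max}+1)$.

An arborescence of a prescribed weight can be found in pseudopolynomial time (Barahona and Pulleyblank [5]). The same holds for a perfect matching if randomization is allowed (Mulmuley et al. [21]). Trying all weights gives a relaxed solution as in Section 4.1.

**Corollary 4.** *Under Assumption 1, Worst-Risk can be approximated within $1+\varepsilon$ in $(L/\varepsilon)^{O(1/\varepsilon^6)}(d_{\max}+1)^{O(1)}$ time for arborescences. A randomized algorithm achieves the same for perfect matchings.*

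### 4.4 | A hard special case

A *chain* is a sequence of bundles of parallel edges. Its spanning trees coincide with the paths between its end nodes.

**Theorem 4.** *Worst-Risk is NP-hard on chains, even if each $\xi_e$ takes two known values with probability $1/2$ each. Unless FPT = W[1], this case cannot be approximated within $1+\varepsilon$ in $g(1/\varepsilon)L^{O(1)}$ time for any computable function $g$.*

*Proof.* Given an integer $A\ge1$ and lists $A_1,\dots,A_q\subseteq\{0,\dots,A\}$, the problem $q$-Sum asks for $s_i\in A_i$ with $\sum_is_i=A$. It contains Subset Sum, and it is W[1]-hard with parameter $q$, see [1, 13].

Put $M=2qA$ and $B=2qM$. For $i=1,\dots,q$, bundle $i$ has one edge for each $s\in A_i$, with low value $s$ and high value $2M-s$. Bundle 0 is a single edge with values $A$ and $B-A$. Bundle $q+1$ is a single edge with values 0 and $M$. For a selected path, put $\Delta=\sum_is_i-A$, so that $|\Delta|<M$.

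If $\Delta>0$, let only edge 0 be high with probability $1/2$, and let exactly the other edges be high otherwise. The totals are $B+\Delta$ and $B-\Delta+M$, so $R=1$.

If $\Delta<0$, let only edges 0 and $q+1$ be high with probability $1/2$, and let exactly the other edges be high otherwise. The totals are $B+\Delta+M$ and $B-\Delta$, so again $R=1$.

Let $\Delta=0$. If only edge 0 is high, the total is $B$. If edges 0 and $q+1$ are low, it is at most $B$. If edge 0 and some edge $i\in\{1,\dots,q\}$ are low, it is at most $B-M+2A\le B$. Thus, in a failing vector either edge 0 and another edge are high, or all edges $1,\dots,q+1$ are high. Assign $q/(q+1)$ to the high value of edge 0, assign $1/(q+1)$ to the other high values, and assign 0 to the low values. This is a cover of value $1-1/(2q+2)$.

Consequently, for $\varepsilon=1/(2q+2)$, a $(1+\varepsilon)$-approximate path has $\Delta=0$ whenever such a path exists. ∎

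## 5 | BICRITERIA AND REVERSE PROBLEMS

### 5.1 | The budget as a criterion

In the bicriteria problem, both $B$ and $R(S,B)$ are minimized. In the reverse problem, a risk level $0<\alpha<1$ is given, and we seek the least budget $B^*$ at which some structure has risk at most $\alpha$. Their min-sum counterparts were studied in [3, 16].

The list $Q$ of Theorem 3 serves all budgets simultaneously. Since $\hat R(S,B)$ is nonincreasing in $B$, bisection finds the least budget at which some member of $Q$ has $\hat R\le(1+\varepsilon)\alpha$.

**Corollary 5.** *For paths and matroid bases under Assumption 1, the following can be computed in $(L/\varepsilon)^{O(1/\varepsilon^6)}$ time:*

1. *one list of structures that contains a $(1+\varepsilon)$-approximate solution of Worst-Risk for every budget;*
2. *a structure $S$ and a budget $B\le B^*$ with $R(S,B)\le(1+\varepsilon)\alpha$.*

By the proof of Theorem 4, computing $B^*$ itself is NP-hard. The situation is different for the concave risk functions of [16] with real-valued variables. The next theorem is a direct consequence of a formula of Blanchet et al. [6], which builds on Wang and Wang [27].

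**Theorem 5.** *Instead of Assumption 1, let each $\xi_e$ have a known continuous concave risk function that strictly decreases from 1 to 0 on $[c_e,d_e]$, and allow real budgets. Put*

$$q_e=f_e^{-1}(\alpha),\qquad\bar q_e=\frac1\alpha\int_0^\alpha f_e^{-1}(s)\,ds.$$

*Given these numbers, the reverse problem for any family $\mathcal S(E)$ is solved exactly by $m+1$ minimum weight problems over $\mathcal S(E)$.*

*Proof.* The densities are nondecreasing. By Theorem 2(iii) and Remark 1 in [6], the least $B$ with $R(S,B)\le\alpha$ is the infimum of

$$\sum_{e\in S}\int_0^1f_e^{-1}(\beta_e+s\beta_0)\,ds$$

over $\beta_0>0$ and $\beta_e\ge0$ with $\beta_0+\beta(S)=\alpha$. This expression is continuous and concave on the closed simplex, so its minimum is at a vertex. The vertex values are $\bar q(S)$ and $d(S)-d_e+q_e$, $e\in S$.

Solve one minimum weight problem with weights $\bar q$. For each $e\in E$, solve another with weights $d$ in which $d_e$ is replaced by $q_e$. Take the best result. There is no need to force $e$ into the structure, because $d(S)\ge\bar q(S)$. ∎

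### 5.2 | Chance-constrained problems

Let the elements also have nonnegative integer weights $v_e$, and let $0<\alpha<1$.

**Problem Chance-Risk.**

$$\text{minimize or maximize }v(S),\quad\text{subject to}\quad R(S,B)\le\alpha,\quad S\in\mathcal S(E).$$

**Theorem 6.** *Let Assumption 1 hold, let $\varepsilon$ be fixed, and let Chance-Risk have an optimal solution $S^*$. In each of the following cases, one can find in polynomial time a structure $S$ with $R(S,B)\le(1+\varepsilon)\alpha$ whose weight is worse than $v(S^*)$ by at most $\varepsilon v(S^*)$.*

1. *The structures are paths in a directed acyclic graph, bases of a matroid, or subtrees of an out-tree that contain its root. Either objective is allowed.*
2. *The weight is maximized over the matchings of a graph or, by a randomized algorithm, over the common independent sets of two matroids. The latter case includes the knapsack problem.*

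*Proof.* In case 1, use $\rho=\alpha$ and add the load $kv_e/V$. Here $V$ is guessed as the largest power of two not exceeding $\max\{1,v(S^*)\}$. The proof of Theorem 3 gives a candidate $S$ with $\hat R(S,B)\le(1+\varepsilon)\alpha$ and $|v(S)-v(S^*)|\le2V/k$. This difference is at most $\varepsilon v(S^*)$ if $v(S^*)>0$, and it is zero otherwise by integrality. Return the candidate of best weight among those with $\hat R\le(1+\varepsilon)\alpha$.

Subtrees reduce to paths as in Johnson and Niemi [18]. Number the nodes in preorder. From each node $i$, one arc takes this node and leads to $i+1$. For each node other than the root, a second arc, of zero weight and consumption, skips its whole subtree.

In case 2, we may assume $v(S^*)>0$. We use the result of Chekuri et al. [7] that maximum weight matching with a fixed number of nonnegative linear budget constraints has a polynomial time approximation scheme, and that matroid intersection has a randomized one. These schemes satisfy all budgets exactly.

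Guess the frame of $S^*$ from Theorem 2, the numbers $b_j=\lfloor a_j(S^*)\rfloor$ for $1\le j<k$, and a number $V\le v(S^*)<(1+\varepsilon/3)V$. Put $b_k=0$, and replace the elements by parallel labelled copies. For a parameter $X$, run the scheme with accuracy $\varepsilon/3$ under the constraints

$$r(S\cup T)\le\alpha,\qquad X_j(S\cup T)\le X-w\lambda_jb_j,\quad j=1,\dots,k.$$

The contribution of $T$ is a constant, and the other coefficients are nonnegative.

Call a run successful if it returns weight at least $(1-\varepsilon/3)V$. Every run with $X\ge X_k(S^*)$ succeeds, with high probability in the randomized case. Let $i$ be the denominator of $\lambda_k$. Bisection over the multiples of $1/i$ in $[0,d(E)]$ then ends with a successful run at some $X\le X_k(S^*)$. The set $S\cup T$ from this run satisfies (3), and therefore

$$R(S,B)\le\hat R(S\cup T,B)\le\alpha/(1-7/k)\le(1+\varepsilon)\alpha.$$

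Over all guesses, return the heaviest $S$ with $\hat R(S\cup T,B)\le(1+\varepsilon)\alpha$. ∎

## 6 | CONCLUSIONS, EXTENSIONS, AND SUGGESTIONS FOR FUTURE RESEARCH

The min-sum risk can overestimate the worst-case probability of exceeding a budget by a factor proportional to the number of selected elements. Averaging the risk functions reduces this factor to 2. For paths and matroid bases, the probability itself can be minimized within any fixed relative error in polynomial time. Table 1 collects the algorithmic results.

**TABLE 1** Results under Assumption 1, except for the last row. The budget is never relaxed.

| Problem | Structures | Guarantee | Time for fixed $\varepsilon$ |
|---|---|---|---|
| Worst-Risk | Any with a $\beta$-approximation for general Min-Risk | Risk within $(2+\varepsilon)\beta$ | Polynomial |
| Worst-Risk, all budgets at once | Paths, matroid bases | Risk within $1+\varepsilon$ | Polynomial |
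| Worst-Risk | Arborescences, perfect matchings (randomized) | Risk within $1+\varepsilon$ | Pseudopolynomial |
| Reverse | Paths, matroid bases | Budget at most $B^*$, risk at most $(1+\varepsilon)\alpha$ | Polynomial |
| Chance-Risk | As in Theorem 6 | Weight within $1\pm\varepsilon$, risk at most $(1+\varepsilon)\alpha$ | Polynomial |
| Reverse, known continuous concave risk functions | Any | Exact | $m+1$ minimum weight problems |

The distributions can also be made controllable. If an element has several upgrade options, each with its own cost and distribution, then the options become parallel elements in case 1 of Theorem 6 for paths and bases.

The exponent $O(1/\varepsilon^6)$ makes the scheme a complexity result rather than a practical method. Theorem 4 rules out a constant exponent unless FPT = W[1], but leaves room for a much smaller one. We have not removed the dependence on $d_{\max}$ for perfect matchings and arborescences. For Steiner trees, deciding whether the optimal risk is zero is already NP-hard, so a guarantee in that case has to relax the budget.
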